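# SHARP APPROXIMATION EXPONENTS FOR SPHERICAL NEURAL NETWORKS WITH GAUSSIAN ZONAL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study zonal function networks on the unit sphere $\mathbb S^d$, $d\ge2$, with a Gaussian activation function of fixed width and $n$ free centres. We determine the exact exponent of their error on the Sobolev class $W_p^r$ in $L^q$, for all $1\le p,q\le\infty$ and all $r>d(1/p-1/q)_+$. For large $r$, this exponent lies exactly halfway between that of the best linear space and the optimal nonlinear exponent $r/d$. The upper bound is obtained by placing the centres on holomorphic curves in the complexified sphere. The lower bound rests on a rank estimate and allows arbitrary output weights.

2020 *Mathematics subject classification*: 41A25, 41A30, 41A46.

*Keywords and phrases*: nonlinear approximation, neural networks, zonal function, Gaussian, lower bound.

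## 1. Introduction

A zonal function network with $n$ neurons on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$, $d\ge2$, has the form
$$g(x)=\sum_{j=1}^n c_j\phi(\omega_j\cdot x),\tag{1.1}$$
with an activation function $\phi$, centres $\omega_j\in\mathbb S^d$ and output weights $c_j\in\mathbb C$. Let $\Phi_{\phi,n}$ be the set of these networks. If no Fourier–Legendre coefficient of $\phi$ vanishes, they approximate every continuous function. The basic quantitative problem is then to find the order of
$$\operatorname{dist}(W_p^r,\Phi_{\phi,n},L^q)=\sup_{f\in W_p^r}\ \inf_{g\in\Phi_{\phi,n}}\|f-g\|_q,$$
where $W_p^r$ is the unit ball of a Sobolev space.

Mhaskar et al. [14] constructed such networks from quadrature formulas and obtained the order $n^{-r/d}$ for $p=q$ and suitable analytic $\phi$. Li et al. [11] recently added estimates in Sobolev norms and bounds for the weights. Chen and Cao [2] combined quadrature with a filtered de la Vallée-Poussin operator, adapted Maiorov's method of counting signs [12] to obtain a lower bound, and asked how the weights and the activation function should be chosen. For $p<q$, these methods leave a gap of a power of $n$: quadrature gives $n^{-r/d+1/p-1/q}$, while counting signs gives $(n\log n)^{-r/d}$ (compare [13]).

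The order $n^{-r/d}$ has been attained for $p<q$ with kernels of finite smoothness [4], with Gaussians of varying widths [8], and with Newtonian kernels whose poles approach the sphere [9]. All these constructions use kernels that have arbitrarily fine scales, which a single analytic activation function does not have. Nielsen [16] showed that coalescing translates of a smooth kernel can nevertheless oscillate fast enough to violate the expected Bernstein inequalities. To our knowledge, the gap has not been closed for any analytic zonal function.

This paper closes the gap in the exponent for $\phi(t)=e^{\lambda t}$. For $\lambda>0$ this is the Gaussian, since $e^{-\lambda|x-\omega|^2/2}=e^{-\lambda}\phi(\omega\cdot x)$. We allow every $\lambda\in\mathbb C$ for which no Fourier–Legendre coefficient vanishes. For $1\le p,q\le\infty$, put
$$\delta=\Big(\frac1p-\frac1q\Big)_+,\qquad \eta=\Big(\min\Big\{\frac1p,\frac12\Big\}-\frac1q\Big)_+,\qquad \bar q=\max\{q,2\},\qquad s=\frac rd-\delta .$$
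Theorems 3.3 and 3.6 show that, whenever $s>0$,
$$\boxed{\ \operatorname{dist}(W_p^r,\Phi_{\phi,n},L^q)=n^{-\alpha+o(1)},\qquad \alpha=\min\Big\{ds,\ \bar qs,\ 2s+\eta,\ \frac{2s+\delta}{1+2/\bar q},\ s+\frac{\delta+\eta}2\Big\}.\ }\tag{1.2}$$
The condition $s>0$ is the full range in which $W_p^r$ is relatively compact in $L^q$.

For every $p<q$, the exponent $\alpha$ exceeds the exponent $s$ given by quadrature. For $r\ge2d$, the last term in (1.2) is the smallest, so that
$$\alpha=\frac rd-\frac12\Big(\frac1p-\max\Big\{\frac1q,\frac12\Big\}\Big)_+.$$
The exponent of the Kolmogorov widths is the same expression without the factor $1/2$ in front of the bracket [1]. Thus free centres recover exactly half of what linear spaces lose. In the setting of [2], which is the uniform norm on $\mathbb S^2$, we obtain $\alpha=\min\{r-2/p,\ r/2-\frac12(1/p-1/2)_+\}$.

For real $\lambda$ and real targets, the weights can be taken real. Formula (1.2) also holds for every activation function $\cos(at+b)$ with nonzero Fourier–Legendre coefficients. Indeed, this function and its reflection span the same space as $e^{\pm iat}$, so the number of neurons changes by a factor of at most two.

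## 2. Preliminaries

Let $\mu$ be the surface measure on $\mathbb S^d$, normalized to have mass one. For complex vectors, $z\cdot w=\sum z_iw_i$ is bilinear and $|z|$ is the Euclidean norm. We write $\nu=(d-1)/2$ and $(a)_l=\Gamma(a+l)/\Gamma(a)$, and we put $W_p^r=\{f:\|(1-\Delta)^{r/2}f\|_p\le1\}$, where $\Delta$ is the Laplace–Beltrami operator.

The space $H_l$ of spherical harmonics of degree $l$ is identified with a space of homogeneous harmonic polynomials. Let $\Pi_L=\bigoplus_{l\le L}H_l$, and let $f_l$ be the projection of $f$ onto $H_l$. The Legendre polynomial $P_l$ of $\mathbb S^d$, normalized by $P_l(1)=1$, has leading coefficient $k_l=2^l(\nu)_l/(2\nu)_l$. The projection onto $H_l$ has kernel $Z_l(x\cdot y)$, where $Z_l=(\dim H_l)P_l$, and we write $\phi=\sum\hat\phi(l)Z_l$. See [3] for these facts.

The letter $N$ denotes a large power of two. Positive constants $c,C$ may depend on the fixed parameters. In an exponent of the form $C\epsilon$, the constant depends only on $d$. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$.

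The Funk–Hecke formula and analytic continuation give, for $Y\in H_l$ and $z\in\mathbb C^{d+1}$,
$$\int e^{z\cdot x}Y(x)\,d\mu(x)=\frac{j_l(z\cdot z)}{2^l(\nu+1)_l}\,Y(z),\qquad j_l(w)=\sum_{k=0}^\infty\frac{(w/4)^k}{k!\,(l+\nu+1)_k}.\tag{2.1}$$
For bounded $w$, the function $j_l(w)$ is holomorphic in $\operatorname{Re}l>0$ and equals $1+O(1/|l|)$. From now on, $\phi(t)=e^{\lambda t}$ and $\hat\phi(l)\ne0$ for all $l$. Then
$$|j_l(\lambda^2)|\ge c,\qquad |\hat\phi(l)|\ge c^{l+1}/l!\qquad(l=0,1,\dots).\tag{2.2}$$

Fix a smooth nonincreasing function $h$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. We use the standard localization estimate [3, Section 2.6], [15].

**Lemma 2.1.** *Let $a=h$, or let $a$ be smooth and supported in $[1/4,4]$. For all $k$ and all $L\ge1$,*
$$\Big|\sum_l a(l/L)Z_l(x\cdot y)\Big|\le C_k\|a\|_{C^{k'}}L^d(1+L|x-y|)^{-k},\tag{2.3}$$
*where $k'$ depends only on $k$ and $d$.*

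An operator with such a kernel has norm $O(L^{d(1/p-1/q)})$ from $L^p$ to $L^q$ when $p\le q$. Define $V_Lf=\sum h(l/L)f_l$ and $D_L=V_L-V_{L/2}$. The multiplier of $D_L$ is nonnegative and vanishes outside $(L/2,2L)$. We denote its kernel by $K_L(x\cdot y)$. Lemma 2.1 gives
$$\|D_Lf\|_p\le CL^{-r}\qquad(f\in W_p^r).\tag{2.4}$$
We also fix a smooth $h_1$ supported in $[1/3,3]$ and equal to $1$ on $[1/2,2]$, and put $\Lambda f=\sum h_1(l/N)f_l$. Thus $\Lambda D_N=D_N$.

Low frequencies are handled by the construction of [2, 14].

**Lemma 2.2.** *For $P\in\Pi_L$, there is a network $g$ with at most $CL^d$ neurons such that $\|P-g\|_\infty\le C^L\|P\|_1/L!$.*

**Proof.** Put $\tilde P=\sum P_{[l]}/\hat\phi(l)$, where $P_{[l]}$ is the component of $P$ in $H_l$. Then $P(x)=\int\phi(\omega\cdot x)\tilde P(\omega)\,d\mu(\omega)$, and $\|\tilde P\|_\infty\le C^LL!\|P\|_1$ by (2.2). Carathéodory's theorem provides a positive quadrature formula with at most $CL^d$ nodes that is exact on $\Pi_{3L}$. Apply it to this integral. The claim follows because $\phi$ is within $C^L/(2L)!$ of a polynomial of degree $2L$ on $[-1,1]$. □

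For high frequencies, we first use complex centres. Let $\zeta$ range over the vectors whose real and imaginary parts are orthonormal, with the rotation invariant probability measure $d\zeta$. Put
$$\Theta=\{\theta=b\zeta:\ 1/4\le b\le4\},\qquad d\theta=b^{3d/2-1}\,db\,d\zeta,\qquad u=\operatorname{Re}\zeta .$$
The set $\Theta$ is a compact manifold with boundary, of real dimension $2d$. The fibres of $\theta\mapsto u$ have dimension $d$. Define
$$z_\theta=Nb\,\zeta+\frac{\lambda^2}{4Nb}\,\bar\zeta,\qquad \psi_\theta(x)=e^{z_\theta\cdot x-Nb},\qquad \psi^0_\theta(x)=e^{Nb(\zeta\cdot x-1)}.$$
Since $\zeta\cdot\zeta=0$ and $\zeta\cdot\bar\zeta=2$, we have $z_\theta\cdot z_\theta=\lambda^2$. Moreover,
$$|\psi_\theta(x)|+|\psi_\theta^0(x)|\le Ce^{-N|x-u|^2/8},\qquad |z_\theta-z_{\theta'}|\le CN|\theta-\theta'|.\tag{2.5}$$
The $\psi_\theta$ are wave packets of the kind known as evanescent plane waves. Resolutions of the identity by such functions are familiar; see [5, 7]. We need a version for the operators
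$$\mathcal Af(\theta)=N^{3d/4}\int f\,\overline{\psi^0_\theta}\,d\mu,\qquad \mathcal Sc=N^{3d/4}\int_\Theta c(\theta)\psi_\theta\,d\theta .$$

**Lemma 2.3.** *The operators $\mathcal A:L^2(\mathbb S^d)\to L^2(\Theta)$ and $\mathcal S:L^2(\Theta)\to L^2(\mathbb S^d)$ have norms at most $C$. There is an operator $\Lambda'$, with kernel bounded by $C_kN^d(1+N|x-y|)^{-k}$ for every $k$, such that $\mathcal{SA}\Lambda'-\Lambda$ has negligible norm from $L^1$ to $L^\infty$.*

**Proof.** Let $Y\in H_l$ and $Y'\in H_{l'}$ be real. For real $w,z$, the average of $Y(Ow)Y'(Oz)$ over rotations $O$ is
$$(Y,Y')\,|w|^l|z|^lP_l\big(w\cdot z/(|w||z|)\big).$$
This is a polynomial identity, so it extends to complex vectors. When $w\cdot w=0$, its right side is $(Y,Y')k_l(w\cdot z)^l$. Taking $w=Nb\bar\zeta$ and $z=z_\theta$, we find from (2.1) that $\mathcal{SA}$ multiplies $H_l$ by
$$m_N(l)=\frac{j_l(\lambda^2)(\nu)_l}{(2\nu)_l(\nu+1)_l^2}\int_{N/4}^{4N}t^{2l+3d/2-1}e^{-2t}\,dt .$$
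Extending the integral to $(0,\infty)$ gives
$$m(l)=C_d\,j_l(\lambda^2)\,\frac{\Gamma(l+\nu)\Gamma(l+3d/4)\Gamma(l+3d/4+1/2)}{\Gamma(l+2\nu)\Gamma(l+\nu+1)^2}.$$
By Stirling's formula, $m(l)\to C_d>0$ as $l\to\infty$ in $|\arg l|\le\pi/4$. Cauchy's estimates show that each derivative of $h_1(t)/m(Nt)$ is bounded uniformly in large $N$. Also, $m_N(l)/m(l)=1+O(e^{-cN})$ for $N/3\le l\le3N$. Hence the multiplier $h_1(l/N)/m(l)$ defines a suitable $\Lambda'$.

The same computation with $\lambda=0$ gives the multiplier of $\mathcal A^*\mathcal A$, which is therefore uniformly bounded. Finally, $\psi_\theta=\psi_\theta^0\exp(\lambda^2\bar\zeta\cdot x/(4Nb))$. Expanding the last factor in monomials of $x$ writes $\mathcal S$ as a series of copies of $\mathcal A^*$ composed with multiplication operators. The sum of their norms is bounded uniformly in $N$. □

## 3. The estimates of approximation errors

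### 3.1. Construction of the centres

We regard $\Theta$ as a subset of $\mathbb R^{2d+2}$ and use the half-open dyadic cubes of that space. Put $j_*=\lfloor\frac12\log_2N\rfloor$. The following lemma is the main step: it bounds the number of real centres needed to reproduce a given set of wave packets. The idea of passing a Hölder continuous analytic curve through a large set goes back to Salem and Zygmund [17].

**Lemma 3.1.** *Let $\epsilon,A>0$, and let $N$ be sufficiently large. Suppose that a nonempty set $\Sigma\subset\Theta$ meets at most $4^jn_0/N$ dyadic cubes of side $2^{-j}$, for each $0\le j\le j_*$. Then there are at most $N^\epsilon n_0$ points $\omega_i\in\mathbb S^d$ such that every $\psi_\theta$, $\theta\in\Sigma$, is within $N^{-A}$ of $\operatorname{span}\{\phi(\omega_i\cdot x)\}$ in the uniform norm.*

**Proof.** The case $j=0$ gives $n_0\ge N$. Since $\Theta$ meets at most $C4^{jd}$ cubes of side $2^{-j}$, we may assume that $n_0\le CN^d$.

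*Step 1: reduction to finitely many packets.* Let $\theta,\theta'\in\Sigma$ lie in one cube of side $2^{-j_*}$, with $\theta'$ fixed. Then
$$\psi_\theta(x)=\frac{\psi_\theta(u')}{\psi_{\theta'}(u')}\,\psi_{\theta'}(x)\,e^{(z_\theta-z_{\theta'})\cdot(x-u')},$$
and the first factor is bounded. Replace the last factor by the first $k$ terms of its exponential series. With $\rho=\sqrt N|x-u'|$, the error is at most
$$Ce^{-\rho^2/8+C\rho}\frac{(C\rho)^k}{k!}\le C2^{-k}e^{-\rho^2/8+3C\rho}\le C'2^{-k}.$$
So all packets from this cube are within $N^{-A-1}$ of a space of dimension at most $C\log^{d+1}N$.

Among their approximants, choose a basis of their span whose determinant is, in modulus, at least half the supremum. By Cramer's rule, every approximant has coefficients of modulus at most $2$ in this basis. It is therefore enough to approximate, within $O(N^{-A-1})$, at most $C\log^{d+1}N$ selected packets from each cube.

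*Step 2: a tree of intervals.* Fix a large integer $J$ and put $t_i=2^{-\lceil ij_*/J\rceil}$ for $1\le i\le J$. There are at most $CN^{d/J}$ cubes of side $t_1$ that meet $\Sigma$. We treat each separately and call it the root $o$.

Its subcubes of sides $t_2,\dots,t_J$ that meet $\Sigma$ form a tree under inclusion. Attach the selected points as leaves, so that the tree has depth $J$. Label a leaf $\ell$ by its own vector $z_\theta$, and every other vertex by some $z_\theta$ with $\theta\in\Sigma$ in the cube. Write $z_v$ for the label of $v$, and $v^-$ for its parent.

Give the root the weight $N^2$, and each other vertex the weight $N+|z_v-z_{v^-}|^2$. Let $W_v$ be the total weight of $v$ and its descendants, and let $W=W_o$. There are at most $n_0/(Nt_i^2)$ cubes of side $t_i$, each of weight at most $CN^2t_{i-1}^2$ if $i\ge2$. There are at most $Cn_0\log^{d+1}N$ leaves, each of weight at most $CN$. Consequently,
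$$N^2\le W\le CN^{1+1/J}n_0.\tag{3.1}$$

Put $\sigma=N^{-1/J^2}$. To a vertex $v$ of depth $i$, assign a real interval $I_v$ of length $\sigma^{i+1}W_v/W$, with midpoint $\xi_v$. We take $\xi_o=1$. The intervals of the children of $v$ are placed, with disjoint interiors, in the interval of length $\sigma|I_v|$ centred at $\xi_v$. Their total length permits this. Finally, put
$$y=\sigma^{J+2}N/W,\qquad \tau_\ell=\xi_\ell+iy\quad\text{for each leaf }\ell .$$
Then $y\le\sigma|I_v|$ for every $v$, and $\log(1/y)\le C\log N$.

*Step 3: a holomorphic curve.* Fix an integer $k\ge2J^2(A+d+5)$, and let
$$\chi(\tau)=\Big(1-\Big(\frac\tau{\tau+i}\Big)^k\Big)^k,\qquad \chi_v(\tau)=\chi\Big(\frac{\tau-\xi_v}{\sigma^{1/2}|I_v|}\Big).$$
On the closed upper half-plane, $\chi$ and $\chi'$ are bounded, $|\chi(\tau)-1|\le C|\tau|^k$, and $|\chi(\tau)|\le C|\tau|^{-k}$. Hence
$$\begin{aligned}|\chi_v(\tau)|&\le CN^{-A-d-5}&&\text{if }|\tau-\xi_v|\ge|I_v|/2,\\ |\chi_v(\tau_\ell)-1|&\le CN^{-A-d-5}&&\text{if $v$ is $\ell$ or an ancestor of $\ell$.}\end{aligned}\tag{3.2}$$
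Define
$$Z(\tau)=z_o+\sum_{v\ne o}(z_v-z_{v^-})\chi_v(\tau).$$
There are $O(N^{d+1})$ vertices, and the discs $|\tau-\xi_v|<|I_v|/2$ of a given depth are disjoint. At any $\tau$, all terms except at most one of each depth thus add up to $O(N^{-A-3})$. It follows that
$$|Z(\tau)-z_o|\le CNt_1,\qquad Z(\tau_\ell)=z_\ell+O(N^{-A-3}).$$
Since $\chi$ is bounded and Lipschitz,
$$|z_v-z_{v^-}|^2|\chi_v(\tau)-\chi_v(\tau')|^2\le\frac{CW_v|\tau-\tau'|}{\sigma^{1/2}|I_v|}\le\frac{CN}y|\tau-\tau'|.$$
For real $\xi$ we have $|\xi-\tau_\ell|\ge y$, and so
$$|Z(\xi)-Z(\tau_\ell)|^2\le\frac{CN}y|\xi-\tau_\ell|.\tag{3.3}$$

We now replace $Z$ by a curve in the quadric $z\cdot z=\lambda^2$ that meets $\lambda\mathbb S^d$. Write $z_o/\lambda=e_1\cosh\kappa+ie_2\sinh\kappa$, where $e_1,e_2$ are real and orthonormal and $e^\kappa\asymp N$. Put
$$\beta(\tau)=\lambda(e_1\cos\vartheta+e_2\sin\vartheta),\qquad \vartheta=\frac{2\kappa}\pi\log\frac\tau i .$$
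On the upper half-plane, $|\operatorname{Im}\vartheta|\le\kappa$. Thus $|\beta|\le CN$, and $|\beta'|\le CN\log N$ for $|\tau-1|\le1/2$. Also $z_o-\beta(1)=(2i\lambda\sinh\kappa)e_2$. Define
$$w_1(\tau)=\frac{Z(\tau)-z_o-(\beta(\tau)-\beta(1))\chi_o(\tau)}{2i\lambda\sinh\kappa},\qquad w(\tau)=e_2+w_1(\tau)+\overline{w_1(-\bar\tau)},$$
$$\gamma(\tau)=\beta(\tau)-2\,\frac{\beta(\tau)\cdot w(\tau)}{w(\tau)\cdot w(\tau)}\,w(\tau).$$
By (3.2), $\sup|w_1|\le C(t_1+\sigma\log N)$, which tends to zero. Hence $w$ stays near $e_2$. The curve $\gamma$ is therefore holomorphic, bounded by $CN$, and continuous up to $\mathbb R\setminus\{0\}$. It is a reflection of $\beta$, so $\gamma\cdot\gamma=\lambda^2$. On the imaginary axis, $w$ and $\beta/\lambda$ are real. Thus
$$\gamma(it)/\lambda\in\mathbb S^d\qquad(t>0).\tag{3.4}$$

At a leaf,
$$w(\tau_\ell)=\frac{z_\ell-\beta(\tau_\ell)}{2i\lambda\sinh\kappa}+O(N^{-A-4}).$$
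If $z\cdot z=\beta\cdot\beta$, the reflection in the direction $z-\beta$ takes $\beta$ to $z$. Therefore
$$\gamma(\tau_\ell)=z_\ell+O(N^{-A-3}).\tag{3.5}$$

We next claim that, for real $\xi\ne0$,
$$|\gamma(\xi)-\gamma(\tau_\ell)|^2\le\frac{CN\log N}y\min\{1,|\xi-\tau_\ell|\}.\tag{3.6}$$
Note that $1/y\ge N\sigma^{-2}$. For $|\xi-1|\ge1/2$, the claim follows from $|\gamma|\le CN$. In $|\tau-1|\le1/2$, the functions $\beta$ and $(\beta-\beta(1))\chi_o$ are bounded by $CN$ and have derivatives at most $CN\sigma^{-3/2}\log N$. So they satisfy (3.6). The same is true of $Z$ by (3.3), while $w_1(-\bar\tau)=O(N^{-A-4})$ there. The claim follows because an increment of $\gamma$ is bounded by $C$ times that of $\beta$ plus $CN$ times that of $w$.

*Step 4: the centres.* Take $n_1=\lceil y^{-1}\log^3N\rceil$ distinct numbers $y_j\in[1,2]$, and put $\omega_j=\gamma(iy_j)/\lambda$. These points lie on $\mathbb S^d$ by (3.4). Let $\varsigma$ be a complex measure of total variation one that annihilates all the functions $\phi(\omega_j\cdot x)$. Then
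$$G(\tau)=\int e^{\gamma(\tau)\cdot x}\,d\varsigma(x)$$
is bounded and holomorphic, vanishes at each $iy_j$, and satisfies $\log|G|\le|\operatorname{Re}\gamma|$.

Let $\mathbf E$ denote integration against the Poisson measure $y\,d\xi/(\pi|\xi-\tau_\ell|^2)$. Harmonicity gives $\mathbf E\operatorname{Re}\gamma=\operatorname{Re}\gamma(\tau_\ell)$, and (3.6) gives $\mathbf E|\gamma-\gamma(\tau_\ell)|^2\le CN\log^2N$. If the leaf is $\theta=b\zeta$, then $|\operatorname{Re}\gamma(\tau_\ell)|=Nb+O(1)$. Hence
$$\mathbf E|\operatorname{Re}\gamma|\le\big(|\operatorname{Re}\gamma(\tau_\ell)|^2+CN\log^2N\big)^{1/2}\le Nb+C\log^2N.$$
Each zero contributes a Blaschke factor with
$$\Big|\frac{\tau_\ell-iy_j}{\tau_\ell+iy_j}\Big|^2=1-\frac{4yy_j}{|\tau_\ell+iy_j|^2}\le e^{-y/4}.$$
Dividing $G$ by these factors and applying the Poisson inequality, we obtain
$$\log|G(\tau_\ell)|\le Nb+C\log^2N-n_1y/8\le Nb-c\log^3N.$$
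Together with (3.5), this gives $|\int\psi_\theta\,d\varsigma|=O(N^{-A-3})$. By the Hahn–Banach theorem, each selected packet is within $O(N^{-A-3})$ of the span of the $\phi(\omega_j\cdot x)$.

By (3.1), the total number of centres over all roots is at most
$$CN^{(d+1)/J+(J+2)/J^2}n_0\log^3N.$$
This is at most $N^\epsilon n_0$ if $J$, and then $N$, is large. □

### 3.2. The upper bound

Partition $\mathbb S^d$ into the Voronoi cells of a maximal $N^{-1/2}$-separated set. There are $O(N^{d/2})$ cells. Suppose that
$$f\text{ vanishes outside at most }M\text{ cells},\qquad \|f\|_{L^p(E)}\le1\text{ for every cell }E,\tag{3.7}$$
where $M\le CN^{d/2}$. Lemma 2.1 gives $\|\Lambda f\|_p\le CM^{1/p}$ and $\|\Lambda f\|_\infty\le CN^{d/p}$. Thus, for $p<q$,
$$\|\Lambda f\|_q\le CM^{1/q}N^{d\delta}.\tag{3.8}$$
For $1\le R\le N^{d/2}$, the cost of improving this bound by the factor $R^{-\eta}$ will be
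$$\mathcal C(N,M,R)=\max_{1\le T\le N^{d/2}}N\,T^{2/\bar q-2/d}\min\{M,T\}\min\{R,T\}^{1-2/\bar q}.$$

**Lemma 3.2.** *Let $p<q$ and $\epsilon,A>0$, and let $N$ be sufficiently large. For $f$ satisfying (3.7) and $1\le R\le N^{d/2}$, there is a network $g$ with at most $N^\epsilon\mathcal C(N,M,R)$ neurons such that*
$$\|\Lambda f-g\|_q\le N^\epsilon M^{1/q}N^{d\delta}R^{-\eta}.$$
*If $R=N^{d/2}$, the right side can be replaced by $N^{-A}$.*

**Proof.** It suffices to obtain factors $N^{C\epsilon}$ in place of $N^\epsilon$. For each cell $E_i$ in (3.7), let
$$\Theta_i=\{\theta\in\Theta:\operatorname{dist}(u,E_i)\le N^{\epsilon-1/2}\},\qquad c_i=1_{\Theta_i}\,\mathcal A\Lambda'(f1_{E_i}).$$
By (2.5) and Lemma 2.3, the function $\mathcal A\Lambda'(f1_{E_i})$ is negligible outside $\Theta_i$. Hence $\Lambda f-\sum_i\mathcal Sc_i$ is uniformly negligible, and
$$\|c_i\|_2\le CN^{d(1/p-1/2)_+}.\tag{3.9}$$
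For $j\le j_*$ and $T=2^{jd}$, each $\Theta_i$ meets at most $CN^{d\epsilon}T$ cubes of side $2^{-j}$, while $\Theta$ meets at most $CT^2$. So the number of these cubes meeting $\bigcup\Theta_i$ is at most
$$CN^{d\epsilon}\,T\min\{M,T\}.\tag{3.10}$$

*Case 1: $R=N^{d/2}$ or $q\le2$.* Here $\mathcal C=\max_TNT^{1-2/d}\min\{M,T\}$. Lemma 3.1 applies to $\Sigma=\bigcup\Theta_i$ with $n_0=CN^{d\epsilon}\mathcal C$. Since $\sum\|c_i\|_1$ is bounded by a fixed power of $N$, integration gives a network within any prescribed negative power of $N$ of $\sum\mathcal Sc_i$.

*Case 2: $p\le2<q$.* We use a multiscale form of Maurey's random sampling. Put $\pi_j=\min\{1,R2^{-jd}\}^{1-2/q}$, so that $\pi_0=1$. For $1\le j\le j_*$, mark each cube of side $2^{-j}$ independently with probability $\pi_j/\pi_{j-1}$. A cube *survives* if it and all its ancestors of side less than one are marked. This happens with probability $\pi_j$. Let $\Sigma_j$ be the union of the surviving cubes of side $2^{-j}$, with $\Sigma_0$ the whole space.

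Fix $i$, and put $X_j=\pi_j^{-1}\mathcal S(c_i1_{\Sigma_j})$. For a cube $Q$ of side $2^{-j}$, the set $Q\cap\Theta_i$ has measure at most $C2^{-jd}N^{d\epsilon-d/2}$. The Cauchy–Schwarz inequality gives
$$\|\mathcal S(c_i1_Q)\|_\infty^2\le CN^{d\epsilon}N^d2^{-jd}\|c_i1_Q\|_2^2.$$
Interpolating with Lemma 2.3,
$$\|\mathcal S(c_i1_Q)\|_q^2\le CN^{d\epsilon}(N^d2^{-jd})^{1-2/q}\|c_i1_Q\|_2^2.$$

Let $a=\min\{q,\log N\}$. We use the type 2 inequality
$$\mathbb E\Big\|\sum Y_k\Big\|_a^2\le Ca\sum\mathbb E\|Y_k\|_a^2$$
for independent mean zero random elements of $L^a$ [10, Chapter 9]. Given $\Sigma_{j-1}$, the difference $X_j-X_{j-1}$ is a sum of the functions $\mathcal S(c_i1_Q)$, $Q\subset\Sigma_{j-1}$. Its coefficients are independent, with mean zero and variance at most $1/(\pi_j\pi_{j-1})$. If $\pi_j=1$, the difference vanishes. Otherwise,
$$\mathbb E\|X_j-X_{j-1}\|_a^2\le\frac{Ca}{\pi_j}\sum_Q\|\mathcal S(c_i1_Q)\|_q^2\le CaN^{d\epsilon}(N^d/R)^{1-2/q}\|c_i\|_2^2.$$
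Summing over $j$ and using (3.9), we obtain
$$\mathbb E\|X_{j_*}-\mathcal Sc_i\|_q\le N^{C\epsilon}N^{d\delta}R^{-\eta}.\tag{3.11}$$
For $q=\infty$, we have used that a function $F$ with Lipschitz constant at most $N^C$ satisfies $\|F\|_\infty\le C\|F\|_{\log N}+1$.

Let $n_j'$ count the surviving cubes of side $2^{-j}$ that meet $\bigcup\Theta_i$. By (3.10),
$$\mathbb E\sum_{j=0}^{j_*}N4^{-j}n'_j\le N^{C\epsilon}\mathcal C(N,M,R).\tag{3.12}$$
For a fixed $i$, with probability at least $1/2$, the random variables in (3.11) and (3.12) are both at most four times the stated bounds. Call such an outcome good for $i$. Among $\lfloor\log_2M\rfloor+1$ independent trials, with positive probability every $i$ has a good outcome. Using one such outcome for each $i$, put $c_i'=\pi_{j_*}^{-1}c_i1_{\Sigma_{j_*}}$.

The set on which some $c_i'$ is nonzero satisfies the hypothesis of Lemma 3.1 with $n_0=N^{C\epsilon}\mathcal C$. As in Case 1, a network of the required size approximates $\sum\mathcal Sc_i'$ within $N^{-A}$.

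By (2.5), $\mathcal S(c_i-c_i')$ is negligible outside the $2N^{\epsilon-1/2}$-neighbourhood of $E_i$. These neighbourhoods overlap at most $CN^{d\epsilon}$ times. Therefore
$$\Big\|\sum_i\mathcal S(c_i-c_i')\Big\|_q\le N^{C\epsilon}M^{1/q}N^{d\delta}R^{-\eta}.$$

*Case 3: $2<p<q$.* Now $\eta=\delta$. Split $f$ according to whether $|f|$ exceeds $(N^d/R)^{1/p}$. The smaller part has $L^q$ norm at most $M^{1/q}(N^d/R)^\delta$ and is discarded. The larger part has $L^2$ norm at most $(N^d/R)^{1/p-1/2}$ on each cell. Applying Case 2 with $p=2$ to it gives the claim. □

We can now establish the upper bound.

**Theorem 3.3.** *Let $d\ge2$, $1\le p,q\le\infty$ and $r>d\delta$. Suppose that $\phi(t)=e^{\lambda t}$ has no vanishing Fourier–Legendre coefficient. Then, for every $\epsilon>0$,*
$$\operatorname{dist}(W_p^r,\Phi_{\phi,n},L^q)\le C_\epsilon\,n^{-\alpha+\epsilon},$$
*where $\alpha$ is given by (1.2).*

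**Proof.** Let $f\in W_p^r$, let $n$ be large, and choose a power of two $N_0\asymp n^{1/d}$. Write
$$f=V_{N_0}f+\sum_{N>N_0}D_Nf.$$
By Lemma 2.2, $Cn$ neurons approximate the first term within $Cn^{-\alpha}$. If $p\ge q$, then $\alpha=r/d$ and (2.4) finishes the proof.

Let $p<q$. For each $N$, order the cells by decreasing $\|D_Nf\|_{L^p(E)}$. For $M=1,2,4,\dots$, let $f_{N,M}$ be the restriction of $D_Nf$ to the cells of ranks $M,\dots,2M-1$. Its norm on each cell is at most $CN^{-r}M^{-1/p}$, and $D_Nf=\sum_M\Lambda f_{N,M}$, with $O(\log N)$ terms. Put
$$\mathcal G(N,M,R)=N^{ds}M^\delta R^\eta.$$
We show in the Appendix that
$$\mathcal C(N,M,R)^\alpha\le\mathcal G(N,M,R).\tag{3.13}$$

Discard the terms with $\mathcal G(N,M,1)>n^\alpha$. By (3.8), their total $L^q$ norm is at most
$$C\sum_N\log N\,\min\{n^{-\alpha},N^{-ds}\}\le Cn^{-\alpha}\log^2n.$$
The remaining terms have $N\le n$, since $\alpha\le ds$. There are thus $O(\log^2n)$ of them. For each, take the largest $R\in[1,N^{d/2}]$ with $\mathcal G(N,M,R)\le n^\alpha$. Then $\mathcal C(N,M,R)\le n$ by (3.13).

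Either $\mathcal G(N,M,R)=n^\alpha$ or $R=N^{d/2}$. In both cases, Lemma 3.2 with $A=d\alpha$ approximates $\Lambda f_{N,M}$ within $Cn^{\epsilon-\alpha}$ by at most $n^{1+\epsilon}$ neurons. Altogether, $Cn^{1+\epsilon}\log^2n$ neurons give the error $Cn^{\epsilon-\alpha}\log^2n$. Since $\epsilon$ is arbitrary, the theorem follows. □

### 3.3. The lower bound

Choose points $x_1,\dots,x_M\in\mathbb S^d$ at mutual distances at least $2N^{-1/2}$, and define
$$f(x)=N^{-d}\sum_{i=1}^MK_N(x_i\cdot x).\tag{3.14}$$
Lemma 2.1 and interpolation between $L^1$ and $L^\infty$ give
$$\|f\|_a+N^{-r}\|(1-\Delta)^{r/2}f\|_a\le C(MN^{-d})^{1/a}\qquad(1\le a\le\infty).\tag{3.15}$$
Parts (a) and (b) of the next lemma start from the classical fact that a sum of $n$ exponentials has a Hankel kernel of rank at most $n$. The trace argument in (b) is of the kind used for widths of finite-dimensional sets [6]. Part (c) is a power sum estimate of Turán's type.

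**Lemma 3.4.** *There is $c>0$ such that the following statements hold for large $N$, for $f$ in (3.14), and for all $g\in\Phi_{\phi,n}$.*

(a) *If $n\le cMN^{d/2}$, then $\|f-g\|_q\ge c(MN^{-d})^{1/q}N^{-(d/2)(1/2-1/\bar q)}$.*

(b) *If $q<\infty$ and $n\le cMN^{d/\bar q}$, then $\|f-g\|_q\ge c(MN^{-d})^{1/q}$.*

(c) *If $M=1$ and $n\le N/4$, then $\|f-g\|_q\ge cN^{-d/q}$.*

**Proof.** *Step 1: a kernel of small rank.* Extend a smooth function $\varphi$ to the unit ball by
$$U\varphi(\rho x)=\sum_l\rho^l\,\frac{j_l(\lambda^2\rho^2)}{j_l(\lambda^2)}\,\varphi_l(x),$$
and put $\mathcal H\varphi(x,y)=U\varphi((x+y)/2)$ for $x,y\in\mathbb S^d$. By (2.1), the extension of $e^{\lambda\omega\cdot x}$ is the same exponential. Hence $\mathcal Hg$ has rank at most $n$.

For large $L$, each derivative of $\rho^{Lt}j_{Lt}(\lambda^2\rho^2)/j_{Lt}(\lambda^2)$ on $1/2\le t\le2$ is $O(\rho^{L/4})$. By Lemma 2.1, the operator $\varphi\mapsto UD_L\varphi(\rho\,\cdot)$ has kernel bounded by
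$$C_k\,\rho^{L/4}L^d(1+L|x-y|)^{-k}.\tag{3.16}$$
If $\varphi\in\Pi_{2L}$, truncating the series for $j_l$ shows that
$$U\varphi\text{ is uniformly within }C^L\|\varphi\|_1/L!\text{ of a polynomial of degree }4L.\tag{3.17}$$

Let $\Omega$ be the union of the caps of radius $N^{-1/2}$ about the $x_i$. Let $N_1=2^{-j_0}N$, where the constant $j_0$ is chosen below. Define
$$\mathcal T\varphi(x,\cdot)=1_\Omega(x)\,(V_{4N}-V_{4N_1})\,\mathcal H\varphi(x,\cdot).$$
The kernel $\mathcal Tg$ still has rank at most $n$. With norms of kernels taken on $\mathbb S^d\times\mathbb S^d$, we claim that
$$\|\mathcal T\varphi\|_a\le CN^{-d/(2a)}\|\varphi\|_a\qquad(1\le a<\infty),\tag{3.18}$$
$$\|\mathcal T\varphi\|_2\le CN^{-d/4}(MN^{-d/2})^{1/2-1/q}\|\varphi\|_q\qquad(2\le q\le\infty).\tag{3.19}$$

To see this, take $x,y$ independent and uniform, and write $(x+y)/2=\rho\xi$ with $\xi\in\mathbb S^d$. Given $\rho$, each of $x$ and $\xi$ is uniform. Also $\rho^{L/4}\le e^{-L|x-y|^2/32}$, whose mean is at most $CL^{-d/2}$. Conditioning on $\rho$, we obtain from (3.16) and Hölder's inequality
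$$\|\mathcal HD_L\varphi\|_a\le CL^{-d/(2a)}\|\varphi\|_a,\qquad \|1_\Omega(x)\mathcal HD_L\varphi\|_2\le CL^{-d/4}\mu(\Omega)^{1/2-1/q}\|\varphi\|_q.$$
Sum over dyadic $L\ge2N_1$. The remaining term $\mathcal TV_{N_1}\varphi$ is a negligible multiple of $\|\varphi\|_1$ by (3.17). This proves (3.18) and (3.19).

*Step 2: the kernel of $f$.* Put $F=\mathcal Tf$ and $\mathfrak m=MN^{-3d/2}$. Let $\|F\|_{\rm op}$ be the norm of the corresponding integral operator on $L^2$. We show that
$$\|F\|_\infty\le C,\qquad \sup_x\|F(x,\cdot)\|_1+\|F\|_{\rm op}\le CN^{-d},\qquad \|F\|_2^2\asymp\mathfrak m.\tag{3.20}$$
Since $|x-\xi|\le|x-y|$, the bound (3.16) gives
$$|\mathcal Hf(x,y)|\le C\sum_i(1+\sqrt N|x-x_i|)^{-d-1}(1+N|\xi-x_i|)^{-d-1}.$$
For fixed $x$, the map $y\mapsto\xi$ halves the polar angle, so it sends $\mu$ to a measure at most $2^d\mu$. By separation of the $x_i$, we obtain $|\mathcal Hf|\le C$ and $\|\mathcal Hf(x,\cdot)\|_1\le CN^{-d}$. The kernel $\mathcal Hf$ is symmetric, so Schur's test gives $\|\mathcal Hf\|_{\rm op}\le CN^{-d}$. These bounds pass to $F$. The bound $\|F\|_2^2\le C\mathfrak m$ follows from (3.15) and (3.18).

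For the reverse bound, consider the pairs with $|x-y|\le\frac12N^{-1/2}$ and $|\xi-x_i|\le c/N$ for some $i$. They have measure comparable to $\mathfrak m$, and $x\in\Omega$. For these pairs and $l\le2N$, we have $\rho^l\ge c$, and Bernstein's inequality gives $Z_l(\xi\cdot x_i)\ge Z_l(1)/2$. Thus the $i$th term of $\mathcal Hf$ has real part at least some $c_0>0$. The other terms are negligible by (3.16).

By (3.17), $V_{4N}$ changes $\mathcal Hf(x,\cdot)$ by a negligible amount. Also $|V_{4N_1}\mathcal Hf(x,\cdot)|\le C(N_1/N)^d$. For a sufficiently large constant $j_0$, we conclude that $|F|\ge c_0/2$ on these pairs. This proves (3.20).

*Step 3: proof of* (a). Put $G=\mathcal Tg$. The functions $G(x,\cdot)$ span a subspace of $\Pi_{8N}$ of dimension at most $n$. Let $B(x,\cdot)$ be the component of $F(x,\cdot)$ orthogonal to this subspace. If $n\le cMN^{d/2}$ with $c$ small, then
$$(F-G,B)=\|B\|_2^2\ge\|F\|_2^2-n\|F\|_{\rm op}^2\ge c\mathfrak m.\tag{3.21}$$
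In particular, $\|F-G\|_2\ge c\mathfrak m^{1/2}$. For $q\ge2$, part (a) follows from (3.19).

Let $q<2$, with conjugate exponent $q'$. Since $B(x,\cdot)\in\Pi_{8N}$, we have
$$|B(x,y)|\le CN^{d/2}\|F(x,\cdot)\|_2\le C$$
by (3.20). Hence $\|B\|_{q'}\le C\mathfrak m^{1/q'}$. Now (3.21) gives $\|F-G\|_q\ge c\mathfrak m^{1/q}$, and (3.18) proves (a).

*Step 4: proof of* (b). For $q\le2$, this is (a). Let $2<q<\infty$, and suppose that $\|f-g\|_q\le c_1(MN^{-d})^{1/q}$. By (3.15) and (3.18),
$$|(F-G,F)|\le\|F-G\|_q\|F\|_{q'}\le Cc_1\mathfrak m.$$
For small $c_1$, it follows that $|(G,F)|\ge c\mathfrak m$. On the other hand, $\|g\|_q\le C(MN^{-d})^{1/q}$, so (3.19) gives $\|G\|_2\le CM^{1/2}N^{-d/2-d/(2q)}$. Since $G$ has rank at most $n$,
$$cMN^{-3d/2}\le|(G,F)|\le\sqrt n\,\|G\|_2\|F\|_{\rm op}\le C\sqrt{nM}\,N^{-3d/2-d/(2q)}.$$
Thus $n\ge c'MN^{d/q}$, which proves (b).

*Step 5: proof of* (c). We may take $n=N/4$ and assume that $\|f-g\|_q\le1$, so that $\|g\|_1\le C$. Put $S_k(x)=\sum_jc_j(\omega_j\cdot x)^k$. The Fourier–Legendre coefficients of $t^k$ have modulus at most one, and $\sum_jc_jZ_l(\omega_j\cdot x)=g_l(x)/\hat\phi(l)$. By (2.2), $\|S_k\|_\infty\le C^nn!$ for $k<n$.

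For arbitrary $k$, interpolate $t^k$ at the $n$ points $\omega_j\cdot x\in[-1,1]$, counted with multiplicity. By Newton's formula, the moduli of the coefficients of the interpolant sum to at most $\sum_i\binom ki2^i=3^k$. Therefore $\|S_k\|_\infty\le3^kC^nn!$ for all $k$. It follows that $g=\sum_k\lambda^kS_k/k!$ is uniformly within $C^nn!/(2n)!$ of $\Pi_{2n}$. Since $f\perp\Pi_{2n}$, the product $(g,f)$ is negligible. Finally, $\|f\|_2^2\ge cN^{-d}$, and so
$$cN^{-d}\le|(f-g,f)|\le CN^{-d/q'}\|f-g\|_q.$$
This proves (c). □

For the remaining cases, we count signs as in [2, 12, 13]. We need Warren's theorem [18, Theorem 3].

**Lemma 3.5.** *If $m\ge k$, then $m$ real polynomials of degree at most $D$ in $k$ variables attain at most $(4eDm/k)^k$ sign vectors in $\{-1,1\}^m$.*

The bound remains valid when zero is counted as negative, as one sees by subtracting a small constant from each polynomial.

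**Theorem 3.6.** *Under the assumptions of Theorem 3.3, for $n\ge2$,*
$$\operatorname{dist}(W_p^r,\Phi_{\phi,n},L^q)\ge c\,n^{-\alpha}(\log n)^{-r/d}.$$
*If $p\le\min\{q,2\}$, the logarithm can be omitted.*

**Proof.** Denote the distance by $\mathcal E_n$. By monotonicity, we may assume that $n$ is large.

First let $p\le q$, and normalize (3.14) by means of (3.15). Parts (b) and (c) of Lemma 3.4 give $\mathcal E_n\ge cN^{-ds}M^{-\delta}$. If $p\le2$, then $\eta=1/2-1/\bar q$, and part (a) gives $\mathcal E_n\ge cN^{-ds}M^{-\delta}N^{-d\eta/2}$. Taking $M=1$ or $M\asymp N^{d/2}$, and the smallest admissible $N$, we obtain the following bounds.

| Part | Order of $M$ | Order of $n$ | Lower bound for $\mathcal E_n$ | Condition |
|---|---|---|---|---|
| (c) | $1$ | $N$ | $cn^{-ds}$ | none |
| (b) | $1$ | $N^{d/\bar q}$ | $cn^{-\bar qs}$ | $q<\infty$ |
| (a) | $1$ | $N^{d/2}$ | $cn^{-(2s+\eta)}$ | $p\le2$ |
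| (b) | $N^{d/2}$ | $N^{d/2+d/\bar q}$ | $cn^{-(2s+\delta)/(1+2/\bar q)}$ | $q<\infty$ |
| (a) | $N^{d/2}$ | $N^d$ | $cn^{-s-(\delta+\eta)/2}$ | $p\le2$ |

If $q=\infty$, the second and fourth terms in (1.2) are at least the third, so they are not needed. This proves the theorem for $p\le\min\{q,2\}$.

If $2<p\le q$, the third term is at least the fifth, which equals $r/d$. If $p>q$, then $\alpha=r/d$. It therefore remains to prove that $\mathcal E_n\ge c(n\log n)^{-r/d}$, and it suffices to take $p=\infty$ and $q=1$.

Let $x_1,\dots,x_m$ be a maximal $C_0/N$-separated set, so that $m\asymp N^d$. For $a\in\{-1,1\}^m$, put
$$f^a(x)=N^{-d}\sum_ia_iK_N(x_i\cdot x).$$
By Lemma 2.1, $cN^{-r}f^a\in W_\infty^r$. If $C_0$ is large, then also $a_if^a(x_i)\ge c$ for all $i$.

The numbers $\operatorname{Re}V_{2N}g(x_i)$ are polynomials of degree at most $4N+1$ in the $(d+3)n$ real parameters of $g$. By Lemma 3.5, they attain at most $e^{Cn\log N}$ sign vectors. Choose $N^d\asymp C_1n\log n$, with $C_1$ so large that this number is less than $e^{m/8}$.

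By Hoeffding's inequality, a random $a$ differs from a given vector in at most $m/4$ places with probability at most $e^{-m/8}$. Hence some $a$ differs from every attained vector in more than $m/4$ places. Since $V_{2N}f^a=f^a$, Lemma 2.1 gives, for every network $g$,
$$cm\le\sum_i|V_{2N}(f^a-g)(x_i)|\le CN^d\|f^a-g\|_1.$$
Thus $\mathcal E_n\ge cN^{-r}\ge c(n\log n)^{-r/d}$. □

## 4. Conclusion

We have found the approximation exponent of spherical Gaussian networks for every Sobolev class and every $L^q$ norm in which that class is relatively compact. When $p<q$, free centres always improve the quadrature rate by a power of $n$. For large $r$, the exponent reaches $r/d$ exactly when $p\ge\min\{q,2\}$.

The gain over linear spaces depends on the curvature of the sphere. For comparison, let $g=\sum_{j\le n}c_je^{-|x-\omega_j|^2}$ on the cube $[-1,1]^d$. Evaluating $e^{|x|^2}g(x)$ at $(x+y)/2$ again gives a kernel of rank at most $n$. For a bump of width $1/N$ at the origin, the corresponding kernel has $L^2$ norm of order $N^{-d/2}$ and operator norm $O(N^{-d})$. The argument of (3.21) then shows that $cN^d$ neurons are needed to approximate this one bump with small relative error in $L^2$. On the sphere, $N^{d/2+\epsilon}$ neurons suffice, by Lemma 3.2.

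Our estimates leave a factor $n^{o(1)}$ undetermined, and the construction gives no useful bound for the output weights. It remains to find the exponent when the weights are restricted, and for analytic activation functions that are not entire.

## Appendix

We verify (3.13). Fix $T\in[1,N^{d/2}]$ and write
$$T=N^{dx/2},\qquad \min\{M,T\}=T^a,\qquad \min\{R,T\}=T^b,$$
with $x,a,b\in[0,1]$. Since $\mathcal G(N,M,R)\ge N^{ds}T^{a\delta+b\eta}$, it suffices, on taking logarithms to the base $N$, to show that
$$\alpha\Big[1-x+\frac{dx}2\Big(\frac2{\bar q}+a+b\Big(1-\frac2{\bar q}\Big)\Big)\Big]\le ds+\frac{dx}2(a\delta+b\eta).\tag{A.1}$$
Both sides are affine in each of $x,a,b$ separately, so only the vertices of $[0,1]^3$ need to be checked. For $x=0$, inequality (A.1) reads $\alpha\le ds$. For $x=1$ and $(a,b)=(0,0),(0,1),(1,0),(1,1)$, it reads, respectively,
$$\frac{2\alpha}{\bar q}\le2s,\qquad \alpha\le2s+\eta,\qquad \Big(1+\frac2{\bar q}\Big)\alpha\le2s+\delta,\qquad 2\alpha\le2s+\delta+\eta.$$
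These five inequalities hold by the definition of $\alpha$ in (1.2).
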